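# A HYBRID PROJECTION ALGORITHM FOR SYSTEMS OF EQUATIONS WITH AN UNKNOWN NONLINEAR MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Liu (2006) proved the global convergence of a hybrid projection method for solvable continuous monotone equations $F(x)=0$ in $R^n$. We keep continuity and replace monotonicity by a weaker condition: $\langle F(x),W(x)\rangle\ge0$ near a nonsingular zero of some unknown $C^1$ mapping $W$. Under this condition, a new algorithm that uses only values of $F$ either stops at a solution or generates a sequence converging to one. If $F$ is also Hölder continuous on bounded sets, residual $\varepsilon$ is reached with $O(\log^n(1/\varepsilon))$ evaluations, where the constant depends on $n$, $W$ and the Hölder data. For each fixed $n$, this order is optimal in the worst case, even among randomized algorithms.

**AMS Subject Classification:** 65H10, 65Y20

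**Key Words:** nonlinear equations, global convergence, projection, evaluation complexity

## 1. Introduction

Let $F:R^n\to R^n$ be continuous. We study the system of equations

$$F(x)=0. \tag{1.1}$$

If $F$ is monotone and $x^*$ solves (1.1), then

$$\langle F(x),x-x^*\rangle\ge0,\quad\forall\,x\in R^n. \tag{1.2}$$

Each nonzero value of $F$ therefore gives a halfspace containing $x^*$. Solodov and Svaiter [10] globalized the Newton method by projecting onto such a halfspace. Wang and Liu [11] projected onto the intersection of two halfspaces. Their main theorem states that the iterates converge to a solution whenever $F$ is monotone and (1.1) is solvable.

Later work needs only (1.2), which is called the Minty condition. Under it, Ye and He [12] obtained convergence of the whole sequence (see also [2]). For Lipschitz mappings on compact convex sets, Anagnostides, Farina, Sandholm and Zhang [1] obtained complexity polynomial in $n$ and $\log(1/\varepsilon)$, which was previously known for monotone problems (see [7]). Problems that become monotone in other variables are treated in [4] and [8], by methods that use the change of variables explicitly. Some structure is indispensable: for general Lipschitz fixed point problems with $n\ge2$, the number of evaluations grows like a power of $1/\varepsilon$ (see [3], [6]).

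We replace $x-x^*$ in (1.2) by an unknown nonlinear mapping. Our assumption is:

**(A)** there are an open set $U\subseteq R^n$, a point $x^*\in U$ and a $C^1$ mapping $W:U\to R^n$ such that $W(x^*)=0$, $W'(x^*)$ is nonsingular, and

$$\langle F(x),W(x)\rangle\ge0,\quad\forall\,x\in U. \tag{1.3}$$

We call $W$ a *multiplier*. The algorithm knows none of $U$, $x^*$ and $W$, and (1.3) need not be strict anywhere.

Assumption (A) implies $F(x^*)=0$. Indeed, the inverse function theorem gives points $x_\tau\to x^*$ with $W(x_\tau)=-\tau F(x^*)$ as $\tau\downarrow0$, and then $\langle F(x_\tau),F(x^*)\rangle\le0$.

The assumption holds in each of the following cases.

1. $F$ satisfies the hypotheses of [11], or just (1.2). Take $W(x)=x-x^*$.
2. $F(x)=B(x)G(\Phi(x))$, where $G$ is monotone with a zero $u^*$, $\Phi$ is a $C^1$ diffeomorphism of $R^n$, and $B$ is a nonsingular $C^1$ matrix function. Take $W(x)=B(x)^{-\top}(\Phi(x)-u^*)$.
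3. $\langle F,\nabla V\rangle\ge0$ near a nondegenerate critical point of a $C^2$ function $V$. Take $W=\nabla V$.
4. $F$ is $C^1$ near a nonsingular zero. Take $W=F$.

Affine multipliers do not cover (A). For example, $F(x)=(x_1-x_2^2,0)$ has the multiplier $(x_1-x_2^2,x_2)$. The first component of an affine multiplier would have to vanish on an arc of the parabola $x_1=x_2^2$, hence identically, which contradicts nonsingularity.

Theorem 3.1 proves convergence of the whole sequence under (A), together with a residual bound and an evaluation count. For Hölder continuous $F$ the count is $O(\log^n(1/\varepsilon))$, although the possible multipliers form an infinite-dimensional family. Theorem 4.1 gives a matching lower bound. To our knowledge both results are new. They concern fixed dimension: our constants grow at least exponentially with $n$, and when (1.2) is known to hold, the bound of [1] is better.

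We close this section with notation. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. Thus $|\langle g,x\rangle|\le\|g\|_1\|x\|$. The function $\operatorname{sgn}$ acts componentwise, with $\operatorname{sgn}0=1$, and $e_i$ is the $i$-th unit vector. For $I\subseteq\{1,\dots,n\}$, put

$$|g|_I=\sum_{i\in I}|g_i|,\qquad Q_I(y,r)=\{x\mid \|x-y\|\le r,\ x_i=y_i\text{ for }i\notin I\}.$$

The Euclidean projection onto a nonempty closed convex set $H$ is denoted by $P_H$.

**Lemma 1.1.** *Let $H$ be a nonempty closed convex set disjoint from $Q=Q_I(y,r)$. Let $q\in Q$ have least Euclidean distance to $H$, and put $g=q-P_H[q]$. Then $g\neq0$ and*

$$\langle g,y-x\rangle\ge r|g|_I,\quad\forall\,x\in H.$$

*Proof.* Disjointness gives $g\ne0$. The points $q$ and $P_H[q]$ form a nearest pair, so $q$ is the projection of $P_H[q]$ onto $Q$. Hence $\langle g,x-P_H[q]\rangle\le0$ for $x\in H$, and $\langle g,w-q\rangle\ge0$ for $w\in Q$. It follows that $\langle g,w-x\rangle\ge0$. The minimum of $\langle g,w\rangle$ over $Q$ is $\langle g,y\rangle-r|g|_I$, which proves the claim. □

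## 2. The Improved Algorithm

A *frame* is a triple $(z,A,R)$, where $z\in R^n$, $A$ is a nonsingular matrix and $R>0$. It represents a guess of $x^*$, of $W'(x^*)$, and of a scale on which $W$ is nearly affine. Put

$$\eta_d=16^{\,d-n-1},\qquad d=0,1,\dots,n.$$

**Algorithm 2.1.** Choose a sequence $(z^j,A_j,R_j)$, $j\ge1$, that is dense in the set of frames, for instance an enumeration of the rational frames. Set $k:=0$. For $j=1,2,\dots$ in turn, set $f:=A_j^\top F$ and execute $\mathrm{Cut}(\{1,\dots,n\},z^j,R_j)$, passing to the next frame if this call returns. If any evaluation of $F$ gives zero, stop the whole algorithm.

The counter $k$ is shared by all calls of the following procedure. The variables $u$, $t$ and $H$ belong to the individual call.

**Procedure** $\mathrm{Cut}(I,y,r)$, with $d=|I|$.

*Step 0.* If $d=0$, return $f(y)/\|f(y)\|_1$. Otherwise set $u:=y$, $t:=r$, $H:=R^n$.

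*Step 1.* If $t\le2^{-k}$, go to Step 2. Otherwise perform the following *round*. For each $i\in I$ in turn, compute

$$g^i:=\mathrm{Cut}(I\setminus\{i\},u,2t).$$

If $|g^i|_I\le6\eta_{d-1}$, return $g^i$. If not, intersect $H$ with

$$\{x\mid\langle g^i,x-u\rangle\le(3\eta_{d-1}-2|g^i|_{I\setminus\{i\}})\,t\}. \tag{2.1}$$

When all $i\in I$ have been treated, set

$$u:=u-\frac t4\sum_{i\in I}(\operatorname{sgn}g^i_i)\,e_i,\qquad t:=\frac{3t}4, \tag{2.2}$$

and repeat Step 1.

*Step 2.* Put $s:=\operatorname{sgn}f(u)$ and $v:=u-4ts$. If

$$\langle f(v),s\rangle<\tfrac12\|f(v)\|_1, \tag{2.3}$$

set $x^k:=u$ and $k:=k+1$, and go to Step 1. Otherwise intersect $H$ with

$$\{x\mid\langle f(v),x-v\rangle\le\tfrac t2\|f(v)\|_1\} \tag{2.4}$$

and go to Step 3.

*Step 3.* If $H=\emptyset$, return $e_1$. Otherwise find $q\in Q_I(y,r)$ of least Euclidean distance to $H$, and return

$$\frac{q-P_H[q]}{\|q-P_H[q]\|_1}.$$

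Step 3 is a convex quadratic program and needs no value of $F$. The next two lemmas hold in every frame and do not use (A). The first shows that the procedure is well defined.

**Lemma 2.1.** *Within a call with $d\ge1$, the successive cubes $Q_I(u,t)$ are nested. Whenever Step 1 is entered,*

$$H\cap Q_I(y,r)\subseteq Q_I(u,t). \tag{2.5}$$

*When Step 3 is entered, $H\cap Q_I(y,r)=\emptyset$.*

*Proof.* Nestedness follows from (2.2), and (2.5) holds initially. Suppose that (2.5) holds at the start of a round that is completed. Let $x\in Q_I(y,r)$ belong to the new set $H$, and let $u,t$ denote the values before (2.2). Since $x\in Q_I(u,t)$, (2.1) gives

$$g^i_i(x_i-u_i)\le\langle g^i,x-u\rangle+t|g^i|_{I\setminus\{i\}}\le(3\eta_{d-1}-|g^i|_{I\setminus\{i\}})\,t.$$

If $(\operatorname{sgn}g^i_i)(x_i-u_i)>t/2$, this yields $\frac12|g^i_i|+|g^i|_{I\setminus\{i\}}\le3\eta_{d-1}$. Then $|g^i|_I\le6\eta_{d-1}$, and the call would have returned. Therefore

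$$-t\le(\operatorname{sgn}g^i_i)(x_i-u_i)\le t/2,\quad\forall\,i\in I,$$

which places $x$ in the updated cube. This proves (2.5).

If Step 3 is entered, then (2.3) has failed. For $x\in Q_I(u,t)$ we get

$$\langle f(v),x-v\rangle=\langle f(v),x-u\rangle+4t\langle f(v),s\rangle\ge t\|f(v)\|_1.$$

As $f(v)\ne0$, the halfspace (2.4) misses $Q_I(u,t)$. The last assertion now follows from (2.5). □

**Lemma 2.2.** *All centers and evaluation points used in $\mathrm{Cut}(I,y,r)$, including those of its subcalls, lie within distance $5^dr$ of $y$. Once the call holds values $(u,t)$, all such later points lie within distance $5^dt$ of $u$.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. Let $d\ge1$. Current or later values $(u',t')$ satisfy $\|u'-u\|\le t$ and $t'\le t$. Hence a point $v$ of Step 2 lies within $5t$ of $u$. By induction, the points of a subcall lie within $t+2\cdot5^{d-1}t\le5^dt$ of $u$. This proves the second assertion, and the first is the case $(u,t)=(y,r)$. □

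**Remark 2.1.** A change of algorithm is necessary under (A). The mapping $F(x)=-x$ on $R$ satisfies (A). If the method of [11] starts at $x^0>0$ and solves its linear equations exactly, its iterates increase, and so move away from the solution.

**Remark 2.2.** Separation at a trial point comes from [10], and the use of several halfspaces from [11] and [12]. Step 2 adapts the alternative in [1] between a small residual and a strict cut. Step 3 combines cuts in the spirit of [7]. Recursive bisection with $O(\log^n(1/\varepsilon))$ evaluations appears in [9] for mappings that are nonexpansive in the maximum norm.

The difficulty here is that (A) does not pass to the subsystems on coordinate slices. For this reason, a subcall is asked for a separating direction rather than a solution of its subsystem. The slack in (2.1) absorbs the nonlinearity of $W$ at the current scale.

## 3. The Global Convergence

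Fix $U$ and $W$ as in (A). For a frame $(z,A,R)$, put

$$a(x)=x-A^{-1}W(x),\qquad\Omega=\{x\mid\|x-z\|\le5^nR\}.$$

Call the frame *suitable* if $\Omega\subseteq U$ and

$$\|z-a(z)\|\le R/2,\qquad\|a(x)-a(x')\|\le\eta_0\|x-x'\|\quad\forall\,x,x'\in\Omega. \tag{3.1}$$

In a suitable frame, (1.3) and $f=A^\top F$ give

$$\langle f(x),x-a(x)\rangle\ge0,\quad\forall\,x\in\Omega. \tag{3.2}$$

**Lemma 3.1.** *Under (A), the sequence of frames contains a suitable one.*

*Proof.* Take $z=x^*$ and $A=W'(x^*)$. Choose $R$ so small that the closed cube of radius $2\cdot5^nR$ about $x^*$ lies in $U$, and $\|a'(x)\|\le\eta_0/2$ on this cube. This is possible because $a'$ is continuous and $a'(x^*)=0$. Since also $a(z)=z$, all frames sufficiently close to $(z,A,R)$ are suitable. The claim follows by density. □

**Lemma 3.2.** *Suppose that (A) holds and the current frame is suitable. If a call $\mathrm{Cut}(I,y,r)$ in this frame returns $g$, then $\|g\|_1=1$ and*

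$$\langle g,y-a(y)\rangle\ge r(|g|_I-\eta_d). \tag{3.3}$$

*Consequently, the outermost call of a suitable frame never returns.*

*Proof.* Every returned vector is normalized. By Lemma 2.2, all points at which we apply (3.1) and (3.2) lie in $\Omega$. We prove (3.3) by induction on $d$. For $d=0$ it follows from (3.2).

Let $d\ge1$ and write $\eta=\eta_{d-1}$, so that $\eta_0\le\eta$ and $\eta_d=16\eta$. By induction, a vector $g^i$ computed at $(u,t)$ satisfies

$$\langle g^i,u-a(u)\rangle\ge2t(|g^i|_{I\setminus\{i\}}-\eta). \tag{3.4}$$

Suppose first that $g=g^i$ is returned in Step 1. The vector $y-u$ is supported in $I$ and has norm at most $r$. From (3.1), (3.4) and $|g|_I\le6\eta$, we obtain

$$\begin{aligned}\langle g,y-a(y)\rangle&=\langle g,u-a(u)\rangle+\langle g,y-u\rangle+\langle g,a(u)-a(y)\rangle\\&\ge-2r\eta-r|g|_I-r\eta\ \ge\ r(|g|_I-15\eta).\end{aligned}$$

This gives (3.3).

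Suppose next that $g$ is returned in Step 3, and let $\bar u$ be the last center of the call. We claim that $a(\bar u)\in H$. For a halfspace (2.1) formed at $(u,t)$, nestedness gives $\|\bar u-u\|\le t$. Hence, by (3.1) and (3.4),

$$\langle g^i,a(\bar u)-u\rangle\le\langle g^i,a(u)-u\rangle+\eta_0t\le(3\eta-2|g^i|_{I\setminus\{i\}})\,t.$$

For the halfspace (2.4), we have $\|v-\bar u\|=4t$. Hence, by (3.1) and (3.2),

$$\langle f(v),a(\bar u)-v\rangle\le\langle f(v),a(v)-v\rangle+4\eta_0t\|f(v)\|_1\le\tfrac t2\|f(v)\|_1.$$

This proves the claim, and in particular $H\ne\emptyset$. Lemmas 1.1 and 2.1 now give $\langle g,y-a(\bar u)\rangle\ge r|g|_I$. Since $\|a(\bar u)-a(y)\|\le\eta_0r$, (3.3) follows.

If the outermost call returned, (3.3) would give $\|z-a(z)\|\ge(1-\eta_n)R=15R/16$. This contradicts (3.1). □

Let $J$ be the index of the first suitable frame. Put

$$\kappa=\max_{j\le J}\|A_j\|\,\|A_j^{-1}\|,\qquad D=\bigcup_{j\le J}\{x\mid\|x-z^j\|\le5^nR_j\},$$

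and let $b\ge0$ be an integer with $R_j\le2^b$ for all $j\le J$. These quantities depend on $W$ and on the sequence of frames. They are the same for all $F$ with the multiplier $W$. Define

$$\omega(\tau)=\max\{\|F(x)-F(x')\|_1\mid x,x'\in D,\ \|x-x'\|\le\tau\}.$$

**Theorem 3.1.** *Let $F$ be continuous and satisfy (A). Then Algorithm 2.1 either stops at a solution of (1.1), or generates an infinite sequence $\{x^k\}$ converging to a solution of (1.1). Moreover:*

(1) *every generated iterate satisfies $\|F(x^k)\|_1\le3\kappa\,\omega(2^{2-k})$;*

(2) *for each $k\ge0$, the algorithm has generated $x^k$, or has stopped, after at most*

$$2J\,n!\,\bigl(3(k+n+b)\bigr)^n+2(k+1)$$

*evaluations of $F$;*

(3) *if $\omega(\tau)\le L\tau^\alpha$ for some $L,\alpha>0$, then a point with $\|F(x)\|_1\le\varepsilon$ is found with $O(\log^n(1/\varepsilon))$ evaluations as $\varepsilon\to0$. The constant depends only on $n,J,b,\kappa,L,\alpha$.*

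*Proof.* By Lemma 3.2, only the first $J$ frames can be used. By Lemma 2.2, all evaluation points lie in $D$.

(1) Suppose that $x^k=u$ is generated in Step 2, and put $\Delta=\|f(v)-f(u)\|_1$. Since $\langle f(u),s\rangle=\|f(u)\|_1$, (2.3) yields

$$\|f(u)\|_1-\Delta\le\langle f(v),s\rangle<\tfrac12(\|f(u)\|_1+\Delta).$$

Thus $\|f(u)\|_1<3\Delta$. The $\ell_1$ operator norm of a transposed matrix equals the maximum operator norm of the matrix. Therefore $\|F(u)\|_1\le3\kappa\|F(v)-F(u)\|_1$. Finally, $\|v-u\|=4t\le2^{2-k}$.

(2) Fix $k$, and consider the part of the run during which the counter is at most $k$. Put $m=3(k+n+b)$. Every call has radius at most $2^{n+b}$, and a round starts only if $t>2^{-k}$. Since $(3/4)^3<1/2$, each call starts at most $m$ rounds.

The executions of Step 2 that generate an iterate use at most $2(k+1)$ evaluations in total. Each call has at most one other execution of Step 2. Let $E_d$ be the largest number of remaining evaluations in a call with $|I|=d$, including its subcalls. Then

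$$E_0\le1,\qquad E_d\le dmE_{d-1}+2.$$

Dividing by $d!\,m^d$ and using $m\ge3$, we get

$$\frac{E_n}{n!\,m^n}\le1+2\sum_{d\ge1}3^{-d}=2.$$

Summing over at most $J$ frames gives the stated bound. This part of the run is therefore finite. The outermost call of frame $J$ cannot return, so this part ends with the generation of $x^k$ or with a stop at a solution.

(3) Apply (1) and (2) with the least integer $k\ge0$ such that $k\ge2+\alpha^{-1}\log_2(3\kappa L/\varepsilon)$.

It remains to prove convergence when the algorithm does not stop. By (2), the sequence $\{x^k\}$ is then infinite, and some call never returns. Among the calls that never return, choose one with $|I|$ least. Then $I\neq\emptyset$, and all subcalls of this call return.

Each of its executions of Step 2 increases $k$. While $t>0$ is fixed, this can happen only finitely often, since Step 2 requires $t\le2^{-k}$. The call therefore completes infinitely many rounds, and its nested cubes $Q_I(u,t)$ shrink to a point $\hat x$.

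By Lemma 2.2, once this call holds $(u,t)$, all later iterates lie within $(5^n+1)t$ of $\hat x$. Hence $x^k\to\hat x$. Since $F$ is uniformly continuous on $D$, (1) gives $F(\hat x)=0$. □

**Remark 3.1.** The limit $\hat x$ need not be $x^*$, and it need not be an isolated solution. The index $J$ may be very large, because (A) is local and its location is unknown. If a suitable frame is available in advance, it can be placed first, so that $J=1$.

**Remark 3.2.** Nonsingularity of $W'(x^*)$ cannot simply be omitted. For $n=1$, take $F(x)=\min\{2\varepsilon,|x-x^*|\}$ with unknown $x^*\in[0,1]$. This satisfies (1.3) with $W(x)=(x-x^*)^2$. It is constant outside an interval of length $4\varepsilon$, so reaching residual $\varepsilon$ takes order $1/\varepsilon$ evaluations in the worst case.

## 4. The Lower Bound

The exponent $n$ cannot be lowered, even when (1.3) holds globally and $W$ is smooth and close to the identity. Fix an integer $p\ge1$ and a number $0<\beta\le\eta_0/n$. Let $\mathcal F(p,\beta)$ be the class of mappings $F$ such that

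$$\|F(x)-F(x')\|_1\le\|x-x'\|,\qquad\langle F(x),x-a(x)\rangle\ge0,\quad\forall\,x,x'\in R^n,$$

for some $C^\infty$ mapping $a$ whose components have all partial derivatives of orders $0,\dots,p$ bounded in absolute value by $\beta$.

Such an $a$ is an $\eta_0$-contraction. Hence (A) holds with $W(x)=x-a(x)$, and the frame with $z=0$, the identity matrix and $R=1$ is suitable.

Our construction reveals the sign of $W_i$ only where $W_1,\dots,W_{i-1}$ almost vanish. Hiding one binary search behind another is also the idea of the planar lower bound for Tarski fixed points in [5].

**Theorem 4.1.** *Fix $n$, $p$ and $\beta$ as above. There are constants $\theta,C>0$ such that the following hold for all sufficiently small $\varepsilon>0$.*

(1) *Algorithm 2.1, with the above frame placed first, finds $x$ with $\|F(x)\|_1\le\varepsilon$ in at most $C\log^n(1/\varepsilon)$ evaluations, for every $F\in\mathcal F(p,\beta)$.*

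(2) *Consider any deterministic or randomized algorithm that accesses $F$ only through at most $\theta\log^n(1/\varepsilon)$ evaluations. For some $F\in\mathcal F(p,\beta)$, its output satisfies $\|F(x)\|_1\le\varepsilon$ with probability less than $1/2$.*

*Proof.* Part (1) is Theorem 3.1 with $J=\kappa=L=\alpha=1$ and $b=0$. For (2), we construct a random member of $\mathcal F(p,\beta)$ on which every deterministic algorithm has small probability of success. Averaging over the random choices of an algorithm then gives the assertion.

*The multiplier.* Let $M$ be a large integer, and put

$$h_{n+1}=1,\qquad h_i=h_{i+1}^p/M^2\quad(i=n,\dots,1).$$

Each ratio $h_{i+1}/h_i$ is an integer, and $h_1=M^{-\gamma}$ with $\gamma>0$ depending only on $n$ and $p$. Take $M=\lfloor\varepsilon^{-1/(2\gamma)}\rfloor$. For small $\varepsilon$, we then have $h_1\ge\sqrt\varepsilon>2n\varepsilon$.

Fix a $C^\infty$ function $\chi:R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For $1\le i\le n$ and $c=(c_{i+1},\dots,c_n)\in Z^{n-i}$, let the variables $\xi_{i,c}$ be independent and uniform on $[0,1]$. Define

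$$a_i(x)=Mh_i\sum_{c\in Z^{n-i}}\xi_{i,c}\prod_{l>i}\chi\Bigl(\frac{x_l}{h_{i+1}}-c_l\Bigr),\qquad W(x)=x-a(x).$$

For $i=n$, the sum has one term and the product is $1$.

At any point, at most $3^n$ terms contribute. The derivatives of $a_i$ of orders $0,\dots,p$ are therefore bounded by a constant times $Mh_i/h_{i+1}^p=1/M$. For small $\varepsilon$, they are bounded by $\beta$. In particular, $W_i$ is $2$-Lipschitz. It depends only on $x_i,\dots,x_n$.

*The mapping $F$.* Write $[x]_i=h_i\lfloor x/h_i\rfloor$, with componentwise rounding, and put

$$\pi_i(x)=(\lfloor x_i/h_i\rfloor,\dots,\lfloor x_n/h_i\rfloor).$$

Let $\pi_{n+1}(x)$ be the empty tuple. Define

$$\sigma_i(x)=\begin{cases}\operatorname{sgn}W_i([x]_i),&|W_i([x]_i)|>4h_i,\\0,&\text{otherwise.}\end{cases}$$

The value $\sigma_i(x)$ depends on $x$ only through $\pi_i(x)$.

Give each vertex $v$ of the grid $h_1Z^n$ the label $\sigma_i(v)e_i$, where $i$ is the first index with $\sigma_i(v)\neq0$. If there is no such index, the label is $0$. Let $G$ be the multilinear interpolant of the labels on the grid cubes, and put $F=h_1G/(2n)$. On each cube, the partial derivatives of $G$ have $\ell_1$ norm at most $2/h_1$. Hence $F$ has the required Lipschitz bound.

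Suppose that $\sigma_i(v)\ne0$ and $\|x-v\|\le h_1$. Then $\|x-[v]_i\|\le2h_i$, so $|W_i(x)-W_i([v]_i)|\le4h_i$. Consequently,

$$\sigma_i(v)W_i(x)>0. \tag{4.1}$$

Since $G(x)$ is a convex combination of the labels of a cube containing $x$, (4.1) gives $\langle F(x),W(x)\rangle\ge0$. Thus $F\in\mathcal F(p,\beta)$.

By (4.1), no cube carries two opposite labels. On a cube with no zero label, we therefore have $\|G(x)\|_1=1$ and $\|F(x)\|_1=h_1/(2n)>\varepsilon$.

*The counting argument.* Consider a deterministic algorithm making at most $T$ evaluations. For each evaluation point, and for the output, examine the $2^n$ vertices of a grid cube containing it. The cube and the order of examination are chosen by a fixed rule.

Say that a vertex $v$ *reaches level $i$* if $\sigma_l(v)=0$ for all $l<i$. For $1\le i\le n+1$, let $N_i$ be the number of distinct values $\pi_i(v)$ among examined vertices that reach level $i$. Then $N_1\le2^n(T+1)$, and success requires $N_{n+1}=1$.

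Put $\lambda=2^{-n-1}\log_3(M/8)$, which is at least $1$ for small $\varepsilon$. We claim that, for $1\le i\le n$ and $\nu\ge1$,

$$\Pr\{N_i\le\lambda\nu,\ N_{i+1}\ge\nu\}\le3^{-\lambda\nu}. \tag{4.2}$$

To prove this, condition on all $\xi_{l,c}$ with $l\ne i$. Record $\sigma_i(v)$ whenever an examined vertex reaches level $i$ with a value of $\pi_i(v)$ not recorded before. The record is a word of length $N_i$ in three letters, and it determines the whole run. No complete record is a proper prefix of another. Hence at most $3^{\lambda\nu}$ complete records have length at most $\lambda\nu$.

Fix one of these records for which $N_{i+1}\ge\nu$. It determines at least $\nu$ vertices with $\sigma_i(v)=0$ and with distinct tuples $\pi_{i+1}(v)$. Among them, select at least $\nu/2^n$ whose tuples are congruent modulo $2$. Condition also on the variables $\xi_{i,c}$ outside this congruence class.

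For a selected vertex $v$, we have $\pi_{i+1}([v]_i)=\pi_{i+1}(v)$, because $h_{i+1}/h_i$ is an integer. By the choice of $\chi$, the coefficient of $\xi_{i,c}$ in $W_i([v]_i)$ is $-Mh_i$ for $c=\pi_{i+1}(v)$. It is zero for every other $c$ in the congruence class. Thus $\sigma_i(v)=0$ confines $\xi_{i,\pi_{i+1}(v)}$ to an interval of length $8/M$.

These variables are independent, so the fixed record occurs with probability at most

$$(8/M)^{\nu/2^n}=3^{-2\lambda\nu}.$$

Summing over the records proves (4.2).

Suppose now that $2^n(T+1)<\lambda^n$. On a successful run, $N_1<\lambda^n$ and $N_{n+1}=1$. There is then an index $i\le n$ with

$$N_i<\lambda^{n+1-i},\qquad N_{i+1}\ge\lambda^{n-i}.$$

By (4.2), the probability of success is at most $n3^{-\lambda}$, which tends to $0$ with $\varepsilon$. Finally, $\lambda/\log(1/\varepsilon)$ tends to a positive constant. For a small enough $\theta>0$ and all small $\varepsilon$, the bound $T\le\theta\log^n(1/\varepsilon)$ therefore implies $2^n(T+1)<\lambda^n$. This proves (2). □
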